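# Local Minima and Hardness of Regression Pursuit Below the Convexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression pursuit separates the linear from the nonlinear components of an additive model by applying the group minimax concave penalty to $p$ standardized groups of $m$ spline coefficients. The criterion is convex when the smallest eigenvalue of the standardized Gram matrix is at least $1/\gamma$, where $\gamma>1$ is the concavity parameter. We study what happens when $1/\gamma$ is replaced by any smaller positive bound.

For general grouped designs and fixed $p\ge2$, the largest number of strict local minimizers has order between $m^{p-1}$ and $m^p$, and exactly $m$ when $p=2$. For such designs, finding the groups selected by a global minimizer is W[1]-hard in $p$, although exhaustive subset search needs only $2^p$ least squares fits.

For additive models with Gaussian errors, uniform marginals, joint density at least $g$, and polynomial tuning sequences, we obtain the exact order. If $g>1/\gamma$, there is one local minimizer with probability tending to one. If $0<g<1/\gamma$, the worst-case number has order $(\log n)^{p-1}$ in probability.

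**Keywords:** Additive models; Group selection; Local minima; Minimax concave penalty; Parameterized complexity

## 1. Introduction

Let $(y_i,x_{i1},\dots,x_{ip})$, $1\le i\le n$, be independent observations from the additive model
$$y_i=f_1(x_{i1})+\cdots+f_p(x_{ip})+\varepsilon_i. \tag{1}$$
Some of the $f_j$ may be linear, and one would like the data to say which. Huang, Wei and Ma (2012), HWM below, introduced semiparametric regression pursuit for this purpose. They expand the nonlinear part of each component in splines and apply the minimax concave penalty (MCP, Zhang 2010) to each group of coefficients. Their oracle theorem assumes a signal strength condition and an eigenvalue condition whose role is to make the criterion convex. Their computations use values of $\gamma$ down to 1.1, where convexity requires every standardized eigenvalue to exceed 0.9.

Much is known about local solutions under concave penalties. Zhang and Zhang (2012) and Loh and Wainwright (2015) give conditions under which they are accurate, and Zhang, Wainwright and Jordan (2017) construct inaccurate ones for coordinate-separable penalties. Huang, Breheny and Ma (2012) and Breheny and Huang (2015) discuss convexity and algorithms for the group MCP. Global minimization with concave penalties is NP-hard (Huo and Chen 2010; Chen, Ye and Wang 2019).

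The negative results among these rely on a growing number of penalized terms. Regression pursuit has few terms, and it is their dimension that grows. In this regime one might expect nonconvexity to be harmless. The ungrouped MCP criterion is piecewise quadratic, with a number of pieces depending only on $p$. Best group subset selection (see Hazimeh, Mazumder and Radchenko 2023) has only $2^p$ candidates, whatever the group size. A quadratic on a single sphere has at most one local minimizer that is not global, in any dimension (Martínez 1994).

We show that this expectation fails under an arbitrarily small violation of the convexity condition. For general grouped designs, the group MCP can have order $m^{p-1}$ strict local minimizers. Under standard complexity assumptions, it is also harder to minimize than the subset criterion that it relaxes. With Gaussian noise and eigenvalues bounded away from zero, the expected count is at most a $(p-1)$th power of a logarithm. We construct additive models that attain this power. To our knowledge, no earlier lower bound on the number of local minimizers grows with the group size.

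Several tools are borrowed. The reduction in Section 2.2 is the half-quadratic device of Geman and Reynolds (1992). Upper bounds of the form $m^{O(p)}$ for problems with $p$ quadratic forms go back to Barvinok (1993) and Grigoriev and Pasechnik (2005). Our bound under noise combines a Kac–Rice calculation with the representation of expected zero counts by currents, familiar from work such as Shiffman and Zelditch (1999).

Section 2 describes the criterion and the construction. Section 3 gives the computational lower bound, Section 4 counts local minimizers, and Section 5 discusses what remains open. Proofs of the theorems are in the Appendix.

## 2. The regression pursuit criterion

### 2.1 Profiling and standardization

Let $Q$ be the projection that removes the intercept and the $p$ linear terms. Let $Z_j$ be the matrix of $m_n$ spline basis functions for covariate $j$, and let the columns of $\tilde Z_j/\sqrt n$ be an orthonormal basis of the column space of $QZ_j$. With $\Lambda=\sqrt{m_n}\lambda$, the profile criterion of HWM is
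$$\frac1{2n}\Big\|Qy-\sum_j\tilde Z_j\theta_j\Big\|^2+\Lambda^2\sum_j\rho(\|\theta_j\|/\Lambda),\qquad \rho(r)=\int_0^r(1-x/\gamma)_+\,dx .$$
Put $b=\theta/\Lambda$, $G=\tilde Z'\tilde Z/n$ and $z=\tilde Z'y/(n\Lambda)$. Up to a positive factor and an additive constant, the criterion becomes
$$L(b)=b'Gb-2z'b+2\sum_{j=1}^p\rho(\|b_j\|),\qquad b_j\in\mathbb R^m. \tag{2}$$
Covariate $j$ is declared linear when $b_j=0$.

Let $\mathcal G(p,m,g)$ be the set of symmetric $pm\times pm$ matrices with diagonal blocks $I_m$ and smallest eigenvalue at least $g$. Write
$$H=G-I/\gamma,\qquad c=1-1/\gamma .$$
The function $2\rho(r)+r^2/\gamma$ is convex, increasing, and linear near zero. Hence $L$ is convex if and only if $H\succeq0$, and it is strictly convex if $H\succ0$. Unless stated otherwise, $p\ge2$ and $0<g<1/\gamma$.

### 2.2 Reduction to $p$ variables

Let $G\in\mathcal G(p,m,g)$. For $t\in[0,\gamma]^p$, put $T=\operatorname{diag}(t_1I_m,\dots,t_pI_m)$. We have $\|H\|\le p$ and $I+T^{1/2}HT^{1/2}\succeq\gamma gI$. The identity
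$$(I+HT)^{-1}=I-HT^{1/2}(I+T^{1/2}HT^{1/2})^{-1}T^{1/2}$$
then gives
$$\|(I+HT)^{-1}\|\le1+p/g,\qquad 0\preceq T(I+HT)^{-1}\preceq I/g. \tag{3}$$
Define
$$\Phi(t)=\sum_jt_j-z'T(I+HT)^{-1}z. \tag{4}$$

To relate $\Phi$ to $L$, consider
$$J(b,t)=b'Hb-2z'b+\sum_j\big(t_j+\|b_j\|^2/t_j\big),$$
where $0/0=0$ and $r/0=\infty$ for $r>0$. This function is convex in each argument. Its minimum over $t$ is $L(b)$, attained only at $t(b)=(\min\{\|b_j\|,\gamma\})_j$. Its minimum over $b$ is $\Phi(t)$, attained only at $b(t)=T(I+HT)^{-1}z$. Both maps are continuous.

If $b$ is a local minimizer of $L$, it also locally minimizes the convex majorant $J(\cdot,t(b))$. Thus $b=b(t(b))$, and for $t$ near $t(b)$,
$$\Phi(t)\ge L(b(t))\ge L(b)=\Phi(t(b)).$$
The same argument applies with the roles reversed. The two maps are therefore inverse, value-preserving homeomorphisms between the local minimizers of $L$ and those of $\Phi$ on the cube. They preserve global minimizers and zero groups. They also preserve strictness, since a local minimizer is nonstrict exactly when it is a limit of others with the same value.

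### 2.3 Layered designs

Suppose that the $i$th coordinate of each group is correlated only with the $i$th coordinates of the other groups. Then $(G,z)$ splits into $m$ *layers*, each consisting of a $p\times p$ correlation matrix and a $p$-vector. The quadratic form in (4) is a sum over layers.

We specify a layer by a nonempty proper subset $S\subset\{1,\dots,p\}$, a number $\kappa\ge c$, a sign $e$ and a weight $\mu\ge0$. The correlation is $\kappa$ between $S$ and $S^c$, and $c$ within each of them. The vector is $\sqrt\mu\,(1_S+e1_{S^c})$. The smallest eigenvalue of this layer is at least $1/\gamma-p(\kappa-c)$.

Write $t=sa$, where $s=\sum_jt_j$ and $a$ lies in the unit simplex $\Delta$. Put
$$a_S=\sum_{j\in S}a_j,\qquad u(x)=x(1-x),\qquad u_S=u(a_S).$$
Within the layer, $H=EH_2E'$, where $E=(1_S,1_{S^c})$ and $H_2=\begin{pmatrix}c&\kappa\\ \kappa&c\end{pmatrix}$. Hence $E'T(I+HT)^{-1}E=T_2(I+H_2T_2)^{-1}$ with $T_2=\operatorname{diag}(sa_S,s(1-a_S))$. Inverting this $2\times2$ matrix shows that the layer contributes to $\Phi$ the term
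$$-\mu\,\frac{s+2(c-e\kappa)s^2u_S}{1+cs-(\kappa^2-c^2)s^2u_S}. \tag{5}$$

The *base layer* has $\kappa=c$, $e=1$ and $\mu=(1+c)^2$. By itself it gives
$$\Phi_0(s)=s-\frac{(1+c)^2s}{1+cs}=-c+\frac{c(s-1)^2}{1+cs}, \tag{6}$$
which is minimized on the whole simplex $s=1$. As soon as $\kappa$ exceeds $c$, the term (5) on this simplex can be made increasing or decreasing in $u_S$ by the choice of $e$. Different values of $\kappa$ give different poles. Partial fractions then allow us to imprint a prescribed polynomial numerator on the simplex. Lemma 1 in the Appendix makes this precise.

## 3. Computation

The criterion (2) is strictly convex in each group separately. Every local minimizer is therefore a fixed point of the group coordinate descent algorithm of HWM. The next result applies to every algorithm that seeks the global minimizer.

**Theorem 1.** *Fix rational numbers $\gamma>1$ and $0<g<1/\gamma$. Given a graph with at least $q\ge3$ vertices, one can compute in polynomial time a rational pair $(G,z)$, with $p=q+1$ and $G\in\mathcal G(p,m,g)$, that has the following properties.*

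*(i) If the graph has no $q$-clique, every global minimizer of $L$ has exactly one nonzero group.*

*(ii) If it has a $q$-clique, every global minimizer has $\|b_j\|\ge1/(32p)$ for all $j$.*

The $q$-clique problem is W[1]-hard (Downey and Fellows 1995). Under the exponential time hypothesis, it has no algorithm with running time $f(q)\cdot(\text{input length})^{o(q)}$ for any computable $f$ (Chen, Huang, Kanj and Xia 2006). By Theorem 1, both conclusions hold, with $p$ in place of $q$, for finding the selected set of a global minimizer. They also hold for finding a point within distance $1/(100p)$ of one. Best group subset selection, in contrast, takes time $2^p$ times a fixed polynomial.

An exponent linear in $p$ is the right order. Indeed, $\Phi$ is a rational function of degree $O(pm)$ in $p$ variables, so it can be minimized exactly in $(pm)^{O(p)}$ arithmetic operations (Basu, Pollack and Roy 2006, Chapter 14).

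Theorem 1 concerns general grouped designs, and we do not claim that its instances are spline design matrices. Its proof uses exponentially small differences between criterion values. It therefore does not preclude quickly finding a point whose value is nearly optimal.

## 4. Theoretical properties

Let $N^*(p,m,g)$ be the largest number of strict local minimizers of $L$ over all $G\in\mathcal G(p,m,g)$ and all $z$.

**Theorem 2.** *For $\gamma>1$, $0<g<1/\gamma$, $p\ge2$ and $m\ge3p-2$,*
$$\Big\lfloor\frac{m-p}{2p-2}\Big\rfloor^{p-1}\le N^*(p,m,g)\le(2pm+2)^p .$$
*Moreover, $N^*(2,m,g)\le Cm$ for an absolute constant $C$.*

The lower bound does not deteriorate as $g\uparrow1/\gamma$, whereas the minimizer is unique for $g>1/\gamma$. In these examples the signal is comparable to the penalty level. If small eigenvalues are allowed, the same phenomenon occurs with strong signals.

**Corollary 1.** *Let $\gamma>1$, $p\ge2$ and $m\ge3p-2$. For every sufficiently large $\beta$ there is a noiseless problem with $p+2$ standardized groups of size $m$ and a positive definite Gram matrix, with the following properties. Exactly two true groups are nonzero, and each has norm $\beta$. At least $\lfloor(m-p)/(2p-2)\rfloor^{p-1}$ strict local minimizers misclassify every group.*

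We next add noise. With $N(0,\sigma^2)$ errors in (1), the conditional law of $z$ given the design is $N(z_0,\nu^2G)$, where $\nu=\sigma/(\Lambda\sqrt n)$.

**Theorem 3.** *Let $G\in\mathcal G(p,m,g)$ with $g>0$, and let $z\sim N(z_0,\nu^2G)$ with $\nu>0$. The number $N$ of local minimizers of $L$ satisfies*
$$\mathrm EN\le C\{\log(2+m+\|z_0\|+\nu+\nu^{-1})\}^{p-1},$$
*where $C$ depends only on $p$, $\gamma$ and $g$.*

The exponent $p-1$ is attained by the actual spline procedure. We use the following conditions.

(A1) The numbers $p\ge2$, $\gamma>1$ and $\sigma>0$ are fixed. The errors are $N(0,\sigma^2)$ and independent of the covariates.

(A2) The splines have fixed degree at least one and equally spaced knots in $[0,1]$, with $m_n\asymp n^v$ for some $0<v<1/2$. The penalty level is nonrandom, $\lambda\ge n^{-1/2+v'}$ for some $v'>0$, and $\sqrt{m_n}\lambda\to0$.

(A3) The covariates have uniform marginals and a continuous joint density that is at least $g$ on $[0,1]^p$. Also, $\max_j\|f_j\|_\infty\le1$.

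Condition (A2) includes the choice discussed by HWM, namely $m_n\asymp n^{1/5}$ and $\lambda=n^{-1/2+v'}$ with small $v'$. Let $\mathcal M(g)$ be the class of models satisfying (A3), and let $N_n$ be the number of local minimizers of the sample criterion.

**Theorem 4.** *Suppose that (A1) and (A2) hold.*

*(i) If $1/\gamma<g\le1$, then $\mathrm P(N_n=1)\to1$ uniformly over $\mathcal M(g)$.*

*(ii) If $0<g\le1$, then $N_n=O_P\{(\log n)^{p-1}\}$ uniformly over $\mathcal M(g)$.*

*(iii) If $0<g<1/\gamma$, there are $c_0>0$ and a sequence of models in $\mathcal M(g)$ for which*
$$\mathrm P\{N_n\ge c_0(\log n)^{p-1}\}\to1 .$$
*Their joint densities are analytic. Their components are trigonometric polynomials whose derivatives of each fixed order are $O(\sqrt{m_n}\lambda)$.*

The models in (iii) thus lie, for large $n$, in every Hölder ball. They do not contradict the oracle theorem of HWM, which assumes convexity and a stronger signal. Their joint densities change with $n$ and are not uniformly bounded above. The same proof gives, for each fixed $k$, a single design under which $N_n\ge k^{p-1}$ with probability tending to one.

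## 5. Concluding remarks

For general grouped designs, the eigenvalue bound $1/\gamma$ cannot be lowered by any amount while keeping the number of local minimizers bounded in terms of $p$. Under standard complexity assumptions, lowering it also rules out computing the estimator in time $f(p)$ times a fixed polynomial. In the additive models of Section 4, the worst-case count just below the threshold has order exactly $(\log n)^{p-1}$.

Two questions remain. For $p\ge3$, the deterministic bounds in Theorem 2 differ by a factor of order $m$. We also do not know whether Theorem 4(iii) holds with joint densities that are uniformly bounded above.

## Appendix

All the lower bounds use one lemma. Put $\eta=(1/\gamma-g)/(2p^2)$. For an integer $M\ge1$ and $1\le i\le M$, define
$$\kappa_i=c+\frac{\eta i}{M+1},\qquad h_i=\frac{\kappa_i^2-c^2}{1+c},\qquad D(x)=\prod_{i=1}^M(1-h_ix).$$
Then $\kappa_i<1$, $0<h_i<\kappa_i-c$, and $2^{-M}\le D\le1$ on $[0,1/4]$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

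**Lemma 1.** *Let $\mathcal S$ be a family of nonempty proper subsets of $\{1,\dots,p\}$. Let $P_S$, $S\in\mathcal S$, be polynomials of degree less than $M$, and let $0<\tau\le1$. Put*
$$V(a)=\sum_S\frac{u_SP_S(u_S)}{D(u_S)},\qquad U(a)=\sum_Su_S,$$
$$K=p^{C_0M}\Big(1+\sum_S\|P_S\|_1\Big),\qquad \ell=\tau/K^2,\qquad\delta=\tau^2/K^6,$$
*where $C_0$ is a sufficiently large integer depending only on $\gamma$ and $g$. Then $\ell<\min(1/2,\gamma-1)$. There is an instance with $G\in\mathcal G(p,1+M|\mathcal S|,g)$, consisting of the base layer and one layer for each pair $(S,\kappa_i)$, and there is a function $\phi$, such that for all $a,a'\in\Delta$:*

*(a) $|\Phi(sa)-\phi(s)-\delta V(a)|\le\delta\tau U(a)$ if $|s-1|\le\ell$;*

*(b) $\Phi(sa)\ge\Phi(a')+\delta$ if $|s-1|\ge\ell$ and $sa\in[0,\gamma]^p$;*

*(c) the part of $z$ outside the base layer has norm at most $2^{-M}$.*

*For rational inputs, a rational instance can be computed in time polynomial in $p$, $M$ and the input length.*

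**Proof of Lemma 1.** In this proof, $C$ denotes numbers bounded by a power of $p$ whose exponent depends only on $\gamma$ and $g$. By increasing $C_0$ we can make $K$ exceed any finite list of them. This gives the bound on $\ell$. The eigenvalue bound follows from Section 2.3 and the choice of $\eta$.

The term (5) equals $-\mu\{s/(1+cs)+u_SW(s,u_S)\}$, where
$$W(s,x)=\frac{s^2\{2(c-e\kappa)+s(\kappa^2-c^2)/(1+cs)\}}{1+cs-(\kappa^2-c^2)s^2x}.$$
For $|s-1|\le1/2$ and $0\le x\le1/4$, the denominator is at least $7/16$, so $W$ and $\partial_sW$ are bounded by absolute constants. For $\kappa=\kappa_i$,
$$W(1,x)=\frac{\omega_e}{1-h_ix},\qquad\omega_e=\frac{2(c-e\kappa_i)+h_i}{1+c}.$$
Here $\omega_{+1}\le-(\kappa_i-c)/2$ and $\omega_{-1}\ge(\kappa_i-c)/2$.

By partial fractions,
$$\frac{P_S(x)}{D(x)}=\sum_{i=1}^M\frac{A_{Si}}{1-h_ix},\qquad A_{Si}=\frac{h_i^{M-1}P_S(1/h_i)}{\prod_{l\ne i}(h_i-h_l)}.$$
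We have $|h_i-h_l|\ge c\eta|i-l|/(M+1)$ and
$$(i-1)!\,(M-i)!\ge2^{1-M}(M-1)!\ge2^{1-M}\exp(-M-1)(M+1)^{M-1}.$$
Hence $|A_{Si}|\le C^M\|P_S\|_1$. In layer $(S,\kappa_i)$, choose $e$ and $\mu\ge0$ so that $-\mu\omega_e=\delta A_{Si}$. The total weight $\bar\mu$ of these layers is at most $\delta K$. The corresponding part of $z$ has squared norm $p\bar\mu\le pK^{-5}$, which proves (c).

Put $\phi(s)=\Phi_0(s)-\bar\mu s/(1+cs)$. The left side of (a) is zero at $s=1$. For $|s-1|\le\ell$ it is at most $C\bar\mu\ell U(a)\le\delta\tau U(a)/2$.

If $|s-1|\ge\ell$, then (6) gives $\Phi_0(s)-\Phi_0(1)\ge\ell^2/C=\delta K^2/C$. By (3), the other layers together contribute between $-C\delta K$ and zero at every point of the cube. This proves (b).

For rational inputs, each $\mu$ is rational and has polynomial length. Round each $\sqrt\mu$ down to a nonnegative rational so that the weights change by at most $\delta\tau/K$ in total, and redefine $\phi$ accordingly. This adds at most $\delta\tau U(a)/2$ to the error in (a), and it preserves (b) and (c). ∎

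### Proof of Theorem 1

Let the vertices be $1,\dots,n$. Following a standard device, we encode them by numbers with distinct pairwise sums. Put
$$A=\frac1{8q},\qquad\alpha_v=A\Big(1+\frac{v+2nv^2}{12n^3}\Big)\in(A,5A/4],\qquad\vartheta=\frac A{100n^3}.$$
The sum $\alpha_v+\alpha_w$ determines $v+w$ and $v^2+w^2$, and hence the unordered pair $\{v,w\}$. Let $\mathcal A_1=\{\alpha_v\}$ and $\mathcal A_2=\{\alpha_v+\alpha_w:vw\text{ is an edge}\}$. Let $\mathcal S$ consist of the subsets of $\{1,\dots,q\}$ of size one or two, and put
$$P_S^0(x)=\prod_{\alpha\in\mathcal A_{|S|}}\{x-u(\alpha)\}^2,\qquad M=2n^2+1,\qquad\beta=q^{-2}(\vartheta/4)^{M+1}.$$

Say that $a\in\Delta$ is *near a clique* if $|a_j-\alpha_{v_j}|\le\vartheta$ for $j\le q$, where $v_1,\dots,v_q$ form a clique. We claim that every other $a\in\Delta$ satisfies
$$\sum_Su_SP_S^0(u_S)\ge\beta U(a). \tag{7}$$

Let $d_S=\min(a_S,1-a_S)$. Then $u_S\ge d_S/2$, and $|u_S-u(\alpha)|\ge|d_S-\alpha|/4$ for $0\le\alpha\le1/4$. Thus $P_S^0(u_S)\ge(\vartheta/4)^M$ whenever $d_S$ is farther than $\vartheta$ from $\mathcal A_{|S|}$. This proves (7) if all $d_S\le\vartheta$. Since $U\le q^2$, it also proves (7) if some $d_S$ is farther than $\vartheta$ from $\mathcal A_{|S|}\cup\{0\}$.

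In the remaining case, each $a_j$, $j\le q$, is within $\vartheta$ modulo one of some $y_j\in\{0\}\cup\pm\mathcal A_1$. For $j\ne l$, the number $|y_j+y_l|$ is within $3\vartheta$ of $\{0\}\cup\mathcal A_2$. We rule out three possibilities.

- If all $y_j$ were zero, every $d_S$ would be at most $2\vartheta$. It would then be far from $\mathcal A_{|S|}$, and so at most $\vartheta$. That case has been treated.
- If $y_j\ne0=y_l$, then $|y_j+y_l|\in(A,5A/4]$. This is too far from $\{0\}\cup\mathcal A_2$. Hence no $y_j$ is zero.
- If some $y_j<0$, then $a_j$ and two other coordinates sum to at least $(1-5A/4-\vartheta)+2(A-\vartheta)>1$.

Therefore $y_j=\alpha_{v_j}$ for every $j\le q$. All pairwise sums lie in a lattice of spacing $A/(12n^3)>3\vartheta$, so $y_j+y_l\in\mathcal A_2$ for $j\ne l$. Thus $a$ is near a clique, and the claim is proved.

Apply Lemma 1 with $\tau=2^{-M-2}\beta$ and $P_S=P_S^0-2\tau$. All inputs have polynomial length. If $a$ is not near a clique, then (7) gives $V(a)\ge\beta U(a)/2$. By (a),
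$$\Phi(sa)\ge\phi(s)+\delta\beta U(a)/4,\qquad|s-1|\le\ell. \tag{8}$$
Let $sa$ be a global minimizer of $\Phi$. By (b), $|s-1|<\ell$.

Suppose that there is no clique. At a vertex $a'$ of $\Delta$ we have $\Phi(sa')=\phi(s)$. Then (8) forces $U(a)=0$, so $a$ is a vertex.

Suppose instead that $v_1,\dots,v_q$ form a clique. Define $a^*\in\Delta$ by $a_j^*=\alpha_{v_j}$ for $j\le q$. Then $V(a^*)\le-2\tau U(a^*)<0$, and (a) gives $\Phi(sa^*)<\phi(s)$. By (8), $a$ is near a clique. All its coordinates are therefore at least $A/2$, and $sa_j\ge A/4\ge1/(32p)$.

Section 2.2 transfers both conclusions to $L$. ∎

### Proof of Theorem 2

Let $k=\lfloor(m-p)/(2p-2)\rfloor$. Take the instance of Lemma 2 below, and pad it with layers having identity correlation matrix and zero vector. For every $z$ close enough to the constructed one, $\Phi$ has a local minimizer inside each of the $k^{p-1}$ cells. By Theorem 3, whose proof does not use this one, almost every $z$ gives finitely many local minimizers, which are then all strict. This proves the lower bound, with minimizers having no zero group.

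For the upper bound, take any finite set of strict local minimizers of $\Phi$. For small $\xi$, the function $\Phi(t)-\xi't$ has a separate local minimizer near each of them. By Sard's theorem, we can choose $\xi$ so that its critical points on every open face of the cube are nondegenerate. Put $r=(I+HT)^{-1}z$. Differentiating (4) gives
$$\partial_j\Phi(t)=1-\|r_j\|^2. \tag{9}$$
After multiplication by $\det(I+HT)^2$, the critical point equations have degree at most $2pm$. Bézout's theorem allows at most $(2pm)^d$ nondegenerate solutions on a face of dimension $d$. There are $\binom pd2^{p-d}$ such faces, and summing over $d$ gives $(2pm+2)^p$.

For $p=2$, the edges and vertices contribute $O(m)$. Rotate the two groups so that $G_{12}$ is diagonal, with entries $\varrho_i$. In the open square, put $s_j=c+1/t_j$. Then
$$\Phi=\frac1{s_1-c}+\frac1{s_2-c}-\sum_{i=1}^m\frac{s_2z_{1i}^2+s_1z_{2i}^2-2\varrho_iz_{1i}z_{2i}}{s_1s_2-\varrho_i^2}.$$
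In the coordinates $(s_1,s_1s_2)$, the function $\Phi-\xi't$ is rational, with bounded degree in the first coordinate and degree $O(m)$ in the second. The same holds for its two partial derivatives. Two equations of bidegree at most $(d_1,d_2)$ have at most $2d_1d_2$ isolated solutions, so the interior also contributes $O(m)$. ∎

From here on, $C$ denotes constants that may depend on $p$, $\gamma$ and $g$.

**Lemma 2.** *For each $k\ge1$ there is an instance as in Lemma 1, with $M=2k+1$ and $\mathcal S=\{\{1\},\dots,\{p-1\}\}$, that has the following property. There are $k^{p-1}$ compact cells in $[1/(16pk),\gamma)^p$ with disjoint interiors. On each cell, the minimum of $\Phi$ over the boundary exceeds its minimum over the cell by at least $C^{-k}$.*

**Proof of Lemma 2.** For $1\le i\le k$, let $I_i$ be the closed interval with center $\alpha_i=i/(4pk)$ and length $1/(4pk)$. Take every $P_S$ equal to $P(x)=\prod_i\{x-u(\alpha_i)\}^2$, so that $\|P\|_1\le4^k$.

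An endpoint of one of these intervals has the form $y=(l+1/2)/(4pk)$ with $0\le l\le k$. It satisfies
$$\prod_i|u(y)-u(\alpha_i)|\ge(8pk)^{-k}2^{-k}\,l!\,(k-l)!\ge(100p)^{-k}.$$
Thus $u(y)P(u(y))\ge\beta$, where $\beta=(16pk)^{-1}(100p)^{-2k}$. Apply Lemma 1 with $\tau=\beta/p$, so that $\tau U\le\beta/4$. The cells are
$$\{sa:\ |s-1|\le\ell,\ a\in\Delta,\ a_j\in I_{i_j}\text{ for }j<p\},\qquad 1\le i_1,\dots,i_{p-1}\le k.$$

For a given cell, define $a^*\in\Delta$ by $a_j^*=\alpha_{i_j}$ for $j<p$. Then $V(a^*)=0$. If some $a_j$ is an endpoint, then $V(a)\ge\beta$, and (a) gives $\Phi(sa)\ge\Phi(sa^*)+\delta\beta/2$. If $|s-1|=\ell$, then (b) gives $\Phi(sa)\ge\Phi(a^*)+\delta$. These cases cover the boundary, and $\delta\beta/2\ge C^{-k}$. ∎

### Proof of Corollary 1

Realize the instance of Theorem 2 as $G=Z'Z$ and $z=Z'y$ in a Euclidean space of large dimension, with $y$ outside the column space of $Z$. Add two groups whose first columns are $(y/2\pm\zeta)/\beta$. Here $\zeta\ne0$ is orthogonal to $y$ and $Z$, and is scaled so that these columns have unit length. Let the remaining new columns be orthonormal and orthogonal to everything else. The Gram matrix is positive definite, and $y$ is $\beta$ times the sum of the two first columns.

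At each of the finitely many minimizers $b$ from Theorem 2, the inner products of $y-Zb$ with the new columns are $O(1/\beta)$. For large $\beta$ they have norm below $1/2$ throughout a neighborhood of $b$. Since $\rho'(0)=1$, small nonzero coefficients in the new groups strictly increase the criterion there. Thus $(b,0,0)$ is a strict local minimizer. Its nonzero groups are exactly those that are zero in truth. ∎

### Proof of Theorem 3

We may assume that $g<1/\gamma$. Fix an open face $F$ of the cube, with a nonempty set $\mathcal I$ of free coordinates. Let $n_F(\xi)$ be the number of $t\in F$ with $\partial_j\Phi(t)=\xi_j$ for all $j\in\mathcal I$. Then $N\le2^p+\sum_Fn_F(0)$.

We first compare level zero with nearby levels. Let
$$\Sigma_\xi=\{r\in\mathbb R^{pm}:\|r_j\|^2=1-\xi_j,\ j\in\mathcal I\}.$$
By (9), $n_F(\xi)$ is the number of preimages of $z$ under the map $(t,r)\mapsto(I+HT)r$ on the $pm$-dimensional manifold $F\times\Sigma_\xi$. Factor $I+HT$ out of the differential and take components normal to $\Sigma_\xi$. The Jacobian is then $|\det(I+HT)|\,d_t(r_{\mathcal I})$, where
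$$d_t(r_{\mathcal I})=\big|\det\big(r_j'B_{jl}r_l/\|r_j\|\big)_{j,l\in\mathcal I}\big|,\qquad B=(I+HT)^{-1}H .$$
Apply the area formula and integrate out the blocks outside $\mathcal I$. This gives
$$\mathrm E\,n_F(\xi)=\int_F\int_{\|r_j\|^2=1-\xi_j,\ j\in\mathcal I}d_t(r_{\mathcal I})\,\varphi_t(r_{\mathcal I})\,dr_{\mathcal I}\,dt, \tag{10}$$
where the inner integral uses surface measure and $\varphi_t$ is the density of the $\mathcal I$-blocks of $(I+HT)^{-1}z$.

This Gaussian density has mean of norm at most $C\|z_0\|$ and covariance at least $\nu^2I/C$. On the set where all $\|r_j\|\le2$, its logarithm is therefore Lipschitz with constant $C(1+\|z_0\|)/\nu^2$. The substitution $r_j\mapsto(1-\xi_j)^{1/2}r_j$ multiplies $d_t\,dr_{\mathcal I}$ by exactly $\prod_j(1-\xi_j)^{m/2}$. It follows from (10) that
$$\mathrm E\,n_F(0)\le C\,\mathrm E\,n_F(\xi)\quad\text{if }\ \|\xi\|_\infty\le\alpha:=\{2+m+(1+\|z_0\|)/\nu^2\}^{-1}. \tag{11}$$

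Now fix $z$. By (3) and a Neumann series, the functions $\partial_j\Phi=1-r_j'r_j$ extend holomorphically to a complex neighborhood of the cube of radius $1/C$. They are bounded there by $C(1+\|z\|^2)$.

Choose $j$ with $\|z_j\|^2\ge\|z\|^2/p$. Since $H_{jj}=cI$, on the $t_j$-axis we have
$$\partial_j\Phi=1-\|z_j\|^2/(1+ct_j)^2 .$$
Its values at $t_j=0$ and $t_j=\gamma$ are $1-\|z_j\|^2$ and $1-\|z_j\|^2/\gamma^2$. At least one has absolute value $(1+\|z\|^2)/C$ or more.

Let the $\xi_j$ be independent with the arcsine law on $[-\alpha,\alpha]$. Divide the derivatives and $\alpha$ by $C(1+\|z\|^2)$ and apply Lemma 3 below. Use its first bound on proper faces and its second bound on the interior of the cube. In both cases,
$$\mathrm E_\xi\,n_F(\xi)\le C\big[\log\{C(1+\|z\|^2)/\alpha\}\big]^{p-1}.$$
Average (11) over $\xi$ and interchange the expectations. The function $(\log x)^{p-1}$ is concave for $\log x\ge p$, and $\mathrm E\|z\|^2=\|z_0\|^2+pm\nu^2$. Jensen's inequality finishes the proof. ∎

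**Lemma 3.** *Let $\Omega$ be a connected open neighborhood of $\mathcal K=[0,\gamma]^d$ in $\mathbb C^d$. Let $\Psi_1,\dots,\Psi_d$ be holomorphic on $\Omega$, real on $\mathcal K$, and bounded by one. Let $\xi_1,\dots,\xi_d$ be independent and arcsine on $[-\alpha,\alpha]$, where $0<\alpha\le1/2$. The expected number of solutions of $\Psi=\xi$ in $\mathcal K$ is at most $C\{\log(1/\alpha)\}^d$. If $\max_{\mathcal K}|\Psi_1|\ge a_0>0$, it is at most $C\{\log(1/\alpha)\}^{d-1}$. The constants depend only on $\mathcal K$ and $\Omega$ and, in the second bound, on $a_0$.*

**Proof of Lemma 3.** The logarithmic potential of the arcsine law is
$$w(\zeta)=\mathrm E\log|\zeta-\xi_1|=\log\big|(\zeta+\sqrt{\zeta^2-\alpha^2})/2\big|,$$
with the root chosen to give the larger modulus. It is continuous and subharmonic, and
$$\log\{\max(|\zeta|,\alpha)/2\}\le w(\zeta)\le\log(|\zeta|+\alpha).$$
Normalize $dd^c$ so that $dd^cw$ is the law of $\xi_1$.

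The functions $w_j=w\circ\Psi_j$ are continuous and plurisubharmonic, so $\mathfrak m=dd^cw_1\wedge\cdots\wedge dd^cw_d$ is a nonnegative measure (Bedford and Taylor 1982). On any open set where $\Psi$ is biholomorphic, $\mathfrak m$ is the pullback of the law of $\xi$. By Sard's theorem, almost surely every solution in $\mathcal K$ is nondegenerate. Partition the nondegenerate points of $\mathcal K$ into countably many Borel sets, each inside such an open set. Summing over them shows that the expected number of solutions is at most $\mathfrak m(\mathcal K)$.

Fix an open set $\Omega'$ with $\mathcal K\subset\Omega'\Subset\Omega$. The Chern–Levine–Nirenberg inequality (Demailly 2012, Chapter III, Section 3) states that
$$\mathfrak m(\mathcal K)\le C\,\|w_1\|_{L^1(\Omega')}\prod_{j=2}^d\|w_j\|_{L^\infty(\Omega')} .$$
Every factor is $O(\log(1/\alpha))$, which gives the first bound.

A sequence of subharmonic functions on a connected open set, uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander 1990, Theorem 4.1.9). Under the additional assumption, $w_1\le\log2$ and $\max_{\mathcal K}w_1\ge\log(a_0/2)$. Hence $\|w_1\|_{L^1(\Omega')}\le C$ uniformly in $\Psi$ and $\alpha$, which gives the second bound. ∎

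### Proof of Theorem 4

Constants may now also depend on those in (A1) and (A2). Write $\|\cdot\|_P$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms. Write $|h|_P$ and $|h|_n$ for the corresponding distances from $h$ to the affine functions of all $p$ covariates. For an additive function $h=\sum_jh_j(x_j)$, condition (A3) gives
$$|h|_P^2\ge g\sum_j\min_{\beta_0,\beta_1}\int_0^1\{h_j(x)-\beta_0-\beta_1x\}^2dx\ge g\sum_j|h_j|_P^2. \tag{12}$$

Let $\mathcal V$ be the additive spline space. By (A3) and the equivalence of polynomial norms on each knot interval, $\|h\|_\infty^2\le Cm_n\|h\|_P^2$ on $\mathcal V$. A population-orthonormal basis $(\psi_l)$ therefore satisfies $\sum_l\psi_l^2\le Cm_n$. The expected squared Frobenius distance from its empirical Gram matrix to the identity is at most $Cm_n^2/n$. Consequently, uniformly over $\mathcal M(g)$,
$$d_n:=\sup_{0\ne h\in\mathcal V}\big|\|h\|_n^2/\|h\|_P^2-1\big|=O_P(m_n/\sqrt n). \tag{13}$$
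Since $\mathcal V$ contains the affine functions, the same relative bound holds between $|h|_n^2$ and $|h|_P^2$.

*Parts (i) and (ii).* When $d_n<1$, (12) shows that the sample Gram matrix belongs to $\mathcal G(p,m_n-2,g(1-d_n)/(1+d_n))$. Part (i) follows from strict convexity. For (ii), condition on a design with $d_n\le1/2$ and apply Theorem 3. The quantities $m_n$, $\|z_0\|\le C/\Lambda$, $\nu$ and $1/\nu$ are all bounded by powers of $n$.

*Part (iii): the design.* Take $(G,z)$ from Lemma 2 with $k\ge2$. Assign frequency 1 to the base layer and frequency $(M+1-i)(M+1)^j$ to layer $(\{j\},\kappa_i)$. These frequencies are distinct and at most $(M+1)^p$. Call their set $\mathcal W$, and write $G^{(\omega)}$ for the layer with frequency $\omega$.

The Fejér and Poisson kernels
$$\mathcal F(x)=1+2\sum_{l=1}^M\Big(1-\frac l{M+1}\Big)\cos2\pi lx,\qquad\mathcal P(x)=1+2\sum_{l\ge1}\varrho^l\cos2\pi lx,\quad0<\varrho<1,$$
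are nonnegative. Define
$$\begin{aligned}\mathfrak p(x)={}&\frac1\gamma+c\int_0^1\prod_j\mathcal P(x_j-y)\,dy+\eta\sum_{j<p}\sum_{l\ne j}\big[\mathcal F\{(M+1)^j(x_j-x_l)\}-1\big]\\&+2c\sum_{j<l}\sum_{\omega\in\mathcal W}(1-\varrho^{2\omega})\cos2\pi\omega(x_j-x_l).\end{aligned}$$
The third term is at least $-(1/\gamma-g)/2$, and the last tends to zero uniformly as $\varrho\uparrow1$. Choose $\varrho$ so that $\mathfrak p\ge g$. Then $\mathfrak p$ is an analytic density with uniform marginals.

The density of $(x_j,x_l)$ is an even periodic function of $x_j-x_l$, whose Fourier coefficient at $\omega\in\mathcal W$ is $G_{jl}^{(\omega)}$. Thus the functions $e_\omega(x)=\sqrt2\cos2\pi\omega x$ satisfy
$$\mathrm E\{e_\omega(x_j)\mid x_l\}=G_{jl}^{(\omega)}e_\omega(x_l). \tag{14}$$

*The regression function.* Put $b^0=G^{-1}z$ and $f=\sum_{j,\omega}b_{j\omega}^0e_\omega(x_j)$, and let the regression function be $\Lambda f$. The coefficients at frequency 1 are bounded. By Lemma 1(c), the others have total Euclidean norm at most $2^{-M}/g$. Hence the derivatives of $f$ of each fixed order are bounded uniformly in $k$. Since $\Lambda\to0$, the model lies in $\mathcal M(g)$ for large $n$.

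*The population criterion.* For $t$ in one of the cells, put $w_j=1/t_j-1/\gamma\in[0,16pk]$. Consider
$$R(f)=\sup_{h_1,\dots,h_p}\Big\{2(f,h)-|h|^2-\sum_jw_j|h_j|^2\Big\},\qquad h=\sum_jh_j(x_j), \tag{15}$$
where $(\cdot,\cdot)$ is the inner product associated with $|\cdot|$. With the empirical seminorm, spline $h_j$, and $y/\Lambda$ in place of $f$, this equals $\sum_jt_j-\Phi_n(t)$, where $\Phi_n$ is the sample version of (4).

With the population seminorm and arbitrary $h_j\in L_2$, it equals $\sum_jt_j-\Phi(t)$. To see this, note that $e_\omega$ is orthogonal to $1$ and $x$ on $[0,1]$. By (14), $e_\omega(x_j)$ is orthogonal to every affine function, and to every $h_l(x_l)$ with $h_l\perp e_\omega$. The parts of the $h_j$ orthogonal to all the $e_\omega$ can therefore only decrease (15). On the remaining parts the supremum is $z'(H+T^{-1})^{-1}z$, attained at the function $h^*$ with coefficients $b(t)$.

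*Comparison.* The components of $f$ and $h^*$ have bounded $L_2$ norms and frequencies at most $(M+1)^p$. They have spline approximations with uniform error at most $k^C/m_n$. Let $\tilde f\in\mathcal V$ be the approximation to $f$.

In either seminorm, $R^{1/2}$ is itself a seminorm in the response. It is bounded by the length of the projection of the response onto the allowed sums $h$. We pass from the population version of (15) to the sample version in four steps, uniformly over the cells.

1. Restrict the $h_j$ to splines. Evaluating the concave quadratic in (15) at the approximation to $h^*$ shows that the loss is at most $k^C/m_n^2$.
2. Replace $f$ by $\tilde f$. This changes $R^{1/2}$ by at most $k^C/m_n$.
3. Replace $|\cdot|_P$ by $|\cdot|_n$. We have
$$R(\tilde f)=|\tilde f|^2-\min_h\Big\{|\tilde f-h|^2+\sum_jw_j|h_j|^2\Big\},$$
so by (13) the change is at most $2d_n|\tilde f|_P^2$.
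4. Replace $\tilde f$ by $y/\Lambda$. The noise is projected onto at most $pm_n$ dimensions, so $R^{1/2}$ changes by at most $k^C/m_n+O_P\{1/(\lambda\sqrt n)\}$.

Take $k=\lfloor c_1\log n\rfloor$. By (A2), the supremum of $|\Phi_n-\Phi|$ over the cells is $O_P(n^{-v_0})$, where $v_0=\frac12\min(v,1/2-v,v')$. For small $c_1>0$, this is of smaller order than the margin $C^{-k}$ in Lemma 2.

With probability tending to one, the sample Gram matrix is therefore positive definite and $\Phi_n$ has a local minimizer inside every cell. By Section 2.2, $N_n\ge k^{p-1}$ on this event. ∎
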